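# Monotone weak adjoints and the limit of optimal control problems discretized by adaptive BDF methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigel, Mommer, Wirsching and Bock interpreted the oscillating discrete adjoints of backward differentiation formula (BDF) methods by summing them to a function of bounded variation, the weak adjoint. We ask whether the oscillations remain harmless when the discretized problem is minimized over one control value per step. We treat Mayer problems with bounded Lipschitz dynamics, a compact control set and no state constraints, discretized by stable variable-order variable-stepsize schemes. The answer is determined by the weak adjoint of the single equation $\dot y=1$. If its negative variation converges to the primitive of a function $\nu$, the discrete trajectories approximate the inclusion $\dot y\in(1+\nu)G-\nu G$, where $G$ is the convex hull of the admissible velocities. The optimal values have the correct limit for all such problems if and only if the total variation of this weak adjoint tends to the length of the time interval. For orders at most three, raised by at most one per step, an upper bound $R$ on the stepsize ratios guarantees this if and only if $R\le R_*=1.448\ldots$. For each constant order from three to six we construct stable schemes with a wrong limit.

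## 1 Introduction

Consider the optimal control problem
$$
\min\ J(y(t_{\rm f}))\quad\text{s.t.}\quad \dot y(t)=f(t,y(t),u(t)),\quad u(t)\in U,\quad y(t_{\rm s})=y_{\rm s}. \tag{1}
$$
An integral cost is included as an additional state. A direct method replaces the differential equation by an integration scheme and minimizes over the control values at the grid points. The multipliers of the resulting nonlinear program are the discrete adjoints of the scheme.

For Runge–Kutta methods, the convergence of this approach was analyzed by Hager [8], who assumes positive weights. Sign conditions on weights also appear in set-valued quadrature [3] and in the design of Peer methods [11]. For Euler's method, first-order convergence of the whole set of trajectories is due to Dontchev and Farkhi [6] for convex velocity sets, and Sandberg [15] treats the nonconvex case.

Less is known for BDF methods. On equidistant grids their discrete adjoint scheme is consistent away from the interval ends [1], but on general grids it is not [16]. Beigel, Mommer, Wirsching and Bock [5] summed the discrete adjoints to a step function, which they regard as an approximation of the *weak adjoint*, the primitive of the classical adjoint. They showed that discretization and optimization commute in this setting, in the sense that the discrete optimality conditions are a Petrov–Galerkin discretization of the continuous ones. In their adaptive computations the discrete adjoints oscillate strongly, while the step functions still approach the weak adjoint.

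The variational problem of [5] has only one feasible point. This suggests a question: *do discretization and optimization still commute when there is a control to be chosen, or can the minimization exploit the oscillations?* Every single BDF step gives positive weight to its evaluation of $f$, so the formulas show no obstruction. The weights that matter, however, depend on all later steps. They are the jumps of the discrete weak adjoint $W^h$ of the equation $\dot y=1$.

We answer the question for families of schemes that are stable in the sense of Section 2.3, under the assumptions on (1) in Section 2.1. The discrete problems approximate an enlarged control problem, which is determined by the negative variation of $W^h$. They approximate (1) for all data exactly when the total variation of $W^h$ converges to that of the exact weak adjoint. We then find the sharp bound $R_*=1.448\ldots$ on the stepsize ratios for schemes of variable order at most three whose order rises by at most one per step.

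For order two, monotonicity of $W^h$ amounts to the known positivity of the convolution kernels of Liao and Zhang [13]. For constant stepsizes, the signs of related impulse responses are studied in [14]. For order three on variable grids, the results known to us concern stability, with ratio bounds $1.501$ [7] and, in a different sense, $2.553$ [12]. To our knowledge, neither the limit problem nor the threshold $R_*$ has appeared before. Our examples show that stability does not suffice for optimization. Variable-stepsize Peer methods designed for optimal control are an alternative to BDF methods, see [10].

Section 2 introduces the schemes, the function $W^h$ and the notion of stability. Section 3 identifies the limit problem and characterizes the convergence of the optimal values. Section 4 studies the monotonicity of $W^h$. Section 5 gives an example that can be solved explicitly.

## 2 BDF schemes and the weak adjoint of the clock

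In this section we fix the setting. We then show that a stable BDF scheme acts, up to first order, like an Euler scheme whose stepsizes are the jumps of $W^h$.

### 2.1 Assumptions and the discretized problem

Let $T=t_{\rm f}-t_{\rm s}$, and let $|\cdot|$ denote the Euclidean norm. Throughout we assume:

**(A)** $U$ is a nonempty compact metric space. The function $f:[t_{\rm s},t_{\rm f}]\times\mathbb R^d\times U\to\mathbb R^d$ is continuous, bounded by $M$, and Lipschitz continuous in $(t,y)$ with a constant $L$ independent of $u$. The criterion $J$ is Lipschitz continuous.

We denote by $J^*$ the infimum of (1) over measurable controls.

A *scheme* consists of a grid $t_{\rm s}=t_0<\dots<t_N=t_{\rm f}$ and orders with
$$
k_1=1,\qquad 1\le k_n\le\min\{k_{n-1}+1,6\}.
$$
As in [5], these adaptive components are held fixed. We index a step by its right end point, so that $h_n=t_n-t_{n-1}$, and we set $r_n=h_n/h_{n-1}$ and $h=\max_n h_n$. The derivative at $t_n$ of the polynomial interpolating $y_n,\dots,y_{n-k_n}$ is
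$$
D_ny=\sum_{j=1}^{k_n}y[t_n,\dots,t_{n-j}]\prod_{i=1}^{j-1}(t_n-t_{n-i})=\frac1{h_n}\sum_{i=0}^{k_n}\alpha_i^{(n)}y_{n-i}. \tag{2}
$$
The leading coefficient $\alpha_0^{(n)}=\sum_{j=1}^{k_n}h_n/(t_n-t_{n-j})$ lies in $[1,k_n]$. The discretization of (1) is
$$
\min\ J(y_N)\quad\text{s.t.}\quad D_ny=f(t_n,y_n,u_n),\quad u_n\in U\quad(1\le n\le N),\qquad y_0=y_{\rm s}. \tag{3}
$$
If $hL<1$, the states are uniquely and continuously determined by the controls. We write $J^h$ for the minimum in (3), and $\mathcal S^h$ for the set of piecewise linear interpolants of all feasible state sequences.

### 2.2 The weak adjoint of the clock

For differentiable data the discrete adjoints solve
$$
\sum_{i=0}^{N-n}\alpha_i^{(n+i)}\lambda_{n+i}-h_nf_y^{\mathsf T}(t_n,y_n,u_n)\lambda_n=\delta_{nN}J'(y_N)^{\mathsf T},\qquad 1\le n\le N,
$$
where $\alpha_i^{(n)}=0$ for $i>k_n$. The discrete weak adjoint of [5] is $\sum_{t_n\le t}h_n\lambda_n$.

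We apply this to the *clock* $\dot y=1$, $J(y)=y$, and write
$$
w_n=h_n\lambda_n,\qquad W^h(t)=\sum_{t_n\le t}w_n .
$$
The exact weak adjoint is $W(t)=t-t_{\rm s}$. The function $W^h$ depends only on the scheme. It is also the component of the discrete weak adjoint that belongs to an integral cost, and it is the first component in the Catenary example of [5].

Transposing the adjoint scheme, and using that $D_n$ annihilates constants, gives
$$
y_N-y_0=\sum_{n=1}^Nw_nD_ny\qquad\text{for every sequence }y. \tag{4}
$$
In particular $\sum_n w_n=T$. Let $w_n^\pm=\max\{\pm w_n,0\}$ and $W^h_\pm(t)=\sum_{t_n\le t}w_n^\pm$. The total variation norms are then
$$
\|W^h\|_{\rm NBV}=T+2W^h_-(t_{\rm f}),\qquad \|W\|_{\rm NBV}=T. \tag{5}
$$

*Remark 1.* Since $W^h$ is a step function and $W$ is absolutely continuous, $\|W^h-W\|_{\rm NBV}=\|W^h\|_{\rm NBV}+T$. The convergence in total variation norm stated in Theorem 5 of the arXiv version of [5] therefore cannot hold literally, and we do not use it. The property that matters below is convergence of the norms, $\|W^h\|_{\rm NBV}\to\|W\|_{\rm NBV}$.

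### 2.3 Stable families of schemes

By (2), $D_ny$ is a combination of the last $k_n$ difference quotients $d_j=(y_j-y_{j-1})/h_j$, with coefficients that depend only on stepsize ratios. Inverting this triangular relation defines numbers $\theta_{nm}$ with
$$
d_n=\sum_{m\le n}\theta_{nm}D_my,\qquad\text{and hence}\qquad w_m=\sum_{n\ge m}h_n\theta_{nm}. \tag{6}
$$
Up to scaling, these are the discrete orthogonal convolution kernels of [12, 13].

We call a family of schemes *stable* if there are constants $C_0$ and $\vartheta\in(0,1)$ such that all its members satisfy
$$
|\theta_{nm}|\le C_0\vartheta^{\,n-m}. \tag{7}
$$
If in addition $h/\min_nh_n$ is bounded, then (6) and (7) give the usual zero-stability estimate $|y_n-y_0|\le C\sum_{m\le n}h_m|D_my|$.

**Lemma 1.** *The schemes with all $k_n\le2$ form a stable family. So do the schemes with all $k_n\le3$ and all $r_n\le3/2$.*

*Proof.* Put $\sigma_n=d_n-d_{n-1}$ and $d_0=\sigma_0=0$, and write $r=r_n$, $s=r_{n-1}$. Formula (2) reads $D_ny=d_n+A\sigma_n-B\sigma_{n-1}$. For order one, $A=B=0$. For order two, $A=r/(1+r)$ and $B=0$. For order three,
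$$
A=\frac r{1+r}+\xi,\qquad B=\frac{s(1+r)}{1+s}\,\xi,\qquad \xi=\frac{rs}{1+s+rs}\le\frac r{1+r}.
$$
If $r,s\le 3/2$, then $\xi\le9/19$ and $B\le3\xi/2$. Thus in both families $0\le A\le2$ and $0\le B\le\min\{3A/4,\,27/38\}$. Moreover,
$$
(1+A)d_n=D_ny+Ad_{n-1}+B\sigma_{n-1},\qquad(1+A)\sigma_n=D_ny-d_{n-1}+B\sigma_{n-1}.
$$
Since $(A+4B/3)/(1+A)\le56/57$ and $(3/4+B)/(1+A)\le3/4$, the quantity $E_n=\max\{|d_n|,\frac34|\sigma_n|\}$ satisfies $E_n\le|D_ny|+\frac{56}{57}E_{n-1}$. This proves (7). ∎

**Lemma 2.** *For a stable family there is a constant $C$ such that every sequence with $\max_n|D_ny|\le M$ satisfies*
$$
|y_n-y_{n-1}|\le CMh_n,\qquad\Big|y_n-y_0-\sum_{m\le n}w_mD_my\Big|\le CMh. \tag{8}
$$
*Furthermore,*
$$
\sum_{l<m\le n}|w_m|\le C(t_n-t_l+h),\qquad\sup_t|W^h(t)-W(t)|\le Ch. \tag{9}
$$

*Proof.* By (7),
$$
\sum_{m\le j}|\theta_{jm}|\le\frac{C_0}{1-\vartheta},\qquad\sum_{m\le n<j}h_j|\theta_{jm}|\le\frac{C_0h}{(1-\vartheta)^2}.
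$$
The first bound gives the first estimate in (8). By (6), the expression in the second estimate equals $-\sum_{m\le n<j}h_j\theta_{jm}D_my$, so the second bound applies. For the first estimate in (9), insert $w_m=\sum_{j\ge m}h_j\theta_{jm}$ and treat $j\le n$ and $j>n$ separately. The last estimate follows from (8) with $y_n=t_n$. ∎

Thus $W^h$ converges uniformly for every stable sequence with $h\to0$. It need not be monotone, and by (8) a step with $w_n<0$ acts as a step backward in time.

## 3 Limit of the discretized optimal control problems

For a fixed smooth control, the backward steps are compensated by longer forward steps. A minimizer, however, can use different controls on the two kinds of steps. This section determines the resulting effect.

### 3.1 Convergence of the sets of trajectories

Let $G(t,y)$ be the convex hull of $f(t,y,U)$. For a bounded measurable function $\nu\ge0$, let $\mathcal S_\nu$ be the set of absolutely continuous solutions of
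$$
\dot y\in G_\nu(t,y):=(1+\nu(t))\,G(t,y)-\nu(t)\,G(t,y),\qquad y(t_{\rm s})=y_{\rm s}. \tag{10}
$$
The two elements of $G$ are chosen independently, so that $G_\nu=G+\nu(G-G)\supset G$. We write $\operatorname{dist}$ for the Hausdorff distance in $C^0[t_{\rm s},t_{\rm f}]^d$. The main result of this section is the following theorem, which we prove after some preparation.

**Theorem 1.** *Assume (A), fix a stable family, and let $\nu\ge0$ be bounded and measurable. There are $C,\bar h>0$ such that every scheme of the family with $h\le\bar h$ satisfies*
$$
\operatorname{dist}(\mathcal S^h,\mathcal S_\nu)\le C\Big(h+\sup_t\Big|W_-^h(t)-\int_{t_{\rm s}}^t\nu(\tau)\,{\rm d}\tau\Big|\Big).
$$

We use two published results.

*Filippov's theorem* [2, Sect. 10.4]. Let $\Phi(t,y)$ be a bounded set-valued map with nonempty compact values, measurable in $t$ and $L'$-Lipschitz in $y$. For every absolutely continuous $x$ there is a solution of $\dot y\in\Phi(t,y)$ with the same initial value and
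$$
\|x-y\|_{C^0}\le e^{L'T}\int_{t_{\rm s}}^{t_{\rm f}}\min_{v\in\Phi(t,x(t))}|\dot x(t)-v|\,{\rm d}t .
$$

*The theorem of Bárány and Grinberg* [4]. Let the sets $C_1,C_2,\ldots\subset\mathbb R^d$ lie in the ball of radius $\varrho$ about $0$, and let each contain $0$ in its convex hull. Then there are $c_m\in C_m$ with $|\sum_{m\le n}c_m|\le2d\varrho$ for all $n$.

The next lemma passes between weighted sums and integrals by monotone transport.

**Lemma 3.** *Let $\rho\ge0$ be bounded and measurable, and let $c_1,\dots,c_N\ge0$ satisfy $|\sum_{t_n\le t}c_n-\int_{t_{\rm s}}^t\rho|\le\varepsilon$ for all $t$. Let $K(t)$ be nonempty, compact, convex, bounded by $M$, and $L_K$-Lipschitz in $t$. Then for every measurable selection $a$ of $K$ there are $b_n\in K(t_n)$ with*
$$
\Big|\sum_{t_n\le s}c_nb_n-\int_{t_{\rm s}}^s\rho\,a\,{\rm d}t\Big|\le(2M+L_KT)\,\varepsilon\qquad\text{for all }s. \tag{11}
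$$
*Conversely, for all $b_n\in K(t_n)$ there is a measurable selection $a$ of $K$ with (11).*

*Proof.* Let $\tau(t)$ be the smallest $t_n$, $n\ge1$, with $\sum_{m\le n}c_m\ge\int_{t_{\rm s}}^t\rho$. Set $\tau(t)=t_N$ if there is none. We measure sets by $\rho\,{\rm d}t$.

For $s<t_{\rm f}$, the set $\{\tau\le s\}$ is an initial interval of measure $\min\{\sum_{t_n\le s}c_n,\int_{t_{\rm s}}^{t_{\rm f}}\rho\}$. For $s=t_{\rm f}$ it is the whole interval. Its symmetric difference with $[t_{\rm s},s]$ therefore has measure at most $\varepsilon$. Integrating over $s$ gives
$$
\int_{t_{\rm s}}^{t_{\rm f}}|\tau(t)-t|\,\rho(t)\,{\rm d}t\le T\varepsilon.
$$
Let $\tilde c_n$ be the measure of $I_n=\{\tau=t_n\}$. The differences $c_n-\tilde c_n$ are all nonnegative or all nonpositive, so $\sum_n|c_n-\tilde c_n|\le\varepsilon$.

Given $a$, project $a(t)$ onto $K(t_n)$ for $t\in I_n$, and let $b_n$ be the $\rho$-weighted mean of these projections. If $\tilde c_n=0$, choose any $b_n\in K(t_n)$. Conversely, given the $b_n$, let $a(t)$ be the projection of $b_n$ onto $K(t)$ for $t\in I_n$. In both cases,
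$$
\Big|\tilde c_nb_n-\int_{I_n}\rho\,a\,{\rm d}t\Big|\le L_K\int_{I_n}|\tau(t)-t|\,\rho\,{\rm d}t .
$$
Sum this over $t_n\le s$. Replacing $\tilde c_n$ by $c_n$, and $\{\tau\le s\}$ by $[t_{\rm s},s]$, costs at most $M\varepsilon$ each. ∎

*Proof of Theorem 1.* Let $\varepsilon$ denote the bracket in the assertion. Since $W^h_+=W^h+W^h_-$, estimate (9) shows that Lemma 3 applies, with tolerance $C\varepsilon$, to both pairs
$$
(c_n,\rho)=(w_n^+,1+\nu)\qquad\text{and}\qquad(c_n,\rho)=(w_n^-,\nu).
$$
The elements of $\mathcal S^h$ and $\mathcal S_\nu$ have a common Lipschitz constant by (8). It therefore suffices to compare them at the grid points.

Let $y^h\in\mathcal S^h$. We apply the second part of Lemma 3 to both pairs, with $K(t)=G(t,y^h(t))$ and $b_n=f(t_n,y_n,u_n)$, and obtain selections $a^+$ and $a^-$. By (8) and (11), the function
$$
x(t)=y_{\rm s}+\int_{t_{\rm s}}^t\big((1+\nu)a^+-\nu a^-\big)\,{\rm d}\tau
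$$
satisfies $\|x-y^h\|_{C^0}\le C\varepsilon$. We have $\dot x\in G_\nu(t,y^h)$, and $G_\nu$ is Lipschitz continuous in $y$. Filippov's theorem thus gives an element of $\mathcal S_\nu$ within distance $C\varepsilon$ of $y^h$.

Conversely, let $y\in\mathcal S_\nu$ and $K(t)=G(t,y(t))$. By measurable selection [2, Ch. 8], $\dot y=(1+\nu)a^+-\nu a^-$ with measurable selections $a^\pm$ of $K$. The first part of Lemma 3 gives points $b_n^\pm\in K(t_n)$. Put $b_n=b_n^+$ if $w_n\ge0$, and $b_n=b_n^-$ otherwise. Then
$$
\Big|y(t_n)-y_{\rm s}-\sum_{m\le n}w_mb_m\Big|\le C\varepsilon .
$$
The sets $w_m\big(f(t_m,y(t_m),U)-b_m\big)$ contain $0$ in their convex hulls, and by (9) they lie in a ball of radius $Ch$. The theorem of Bárány and Grinberg gives controls $u_m\in U$ with
$$
\Big|y(t_n)-y_{\rm s}-\sum_{m\le n}w_mf(t_m,y(t_m),u_m)\Big|\le C\varepsilon .
$$
Let $y_n$ be the BDF solution for these controls, and let $e_n=|y_n-y(t_n)|$. By (8),
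$$
e_n\le C\varepsilon+L\sum_{m\le n}|w_m|e_m .
$$
For small $\bar h$, estimate (9) gives $L|w_n|\le1/2$ and $\sum_m|w_m|\le C$. The discrete Gronwall inequality yields $e_n\le C\varepsilon$. ∎

### 3.2 Convergence of the optimal values

The set $\mathcal S_\nu$ is compact, and by the relaxation theorem the trajectories of (1) are dense in $\mathcal S_0$ [2, Ch. 10]. Hence $J_\nu=\min_{y\in\mathcal S_\nu}J(y(t_{\rm f}))$ exists, and $J_\nu\le J_0=J^*$.

**Theorem 2.** *For a stable sequence of schemes with $h\to0$, the following statements are equivalent.*

(a) *$J^h\to J^*$ for every problem (1) that satisfies (A).*

(b) *$J^h\to J^*$ for the problem $\dot y=u^2$, $U=[-1,1]$, $y_{\rm s}=0$, $J(y)=y$.*

(c) *$\|W^h\|_{\rm NBV}\to\|W\|_{\rm NBV}$.*

*In any case, for every problem satisfying (A) and all small $h$,*
$$
|J^h-J^*|+\operatorname{dist}(\mathcal S^h,\mathcal S_0)\le C\big(h+\|W^h\|_{\rm NBV}-\|W\|_{\rm NBV}\big). \tag{12}
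$$

*Proof.* Theorem 1 with $\nu=0$ and identity (5) give (12). Thus (c) implies (a), and (a) contains (b). For the problem in (b) we have $J^*=0$, while (4) gives $y_N=\sum_n w_nu_n^2$. Hence
$$
J^h=-W^h_-(t_{\rm f})=-\tfrac12\big(\|W^h\|_{\rm NBV}-\|W\|_{\rm NBV}\big),
$$
and (b) implies (c). ∎

The next result shows that the failure is not confined to the test problem in (b).

**Corollary 1.** *Every stable sequence with $h\to0$ has a subsequence along which $W_-^h(t)\to\int_{t_{\rm s}}^t\nu$ uniformly, for some bounded measurable $\nu\ge0$. Along it, $J^h\to J_\nu$ for every problem satisfying (A). Every accumulation point of discrete optimal trajectories minimizes $J(y(t_{\rm f}))$ over $\mathcal S_\nu$.*

*Suppose in addition that $f_y$ and $J'$ exist and are continuous, and that (1) has an optimal pair $(y^*,u^*)$. Let $\dot\lambda=-f_y^{\mathsf T}(t,y^*,u^*)\lambda$, $\lambda(t_{\rm f})=J'(y^*(t_{\rm f}))^{\mathsf T}$, and $H(t,u)=\lambda(t)^{\mathsf T}f(t,y^*(t),u)$. Then $J_\nu<J^*$ whenever*
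$$
\int_{t_{\rm s}}^{t_{\rm f}}\nu(t)\Big(\max_uH(t,u)-\min_uH(t,u)\Big){\rm d}t>0. \tag{13}
$$

*Proof.* By (9), $0\le W^h_-(t)-W^h_-(s)\le C(t-s+h)$ for $s\le t$. Helly's theorem gives a subsequence that converges pointwise to a nondecreasing Lipschitz function, and monotonicity makes the convergence uniform. Let $\nu$ be the derivative of the limit. The first part now follows from Theorem 1.

For the second part, choose measurable controls $u^-$ and $u^+$ that minimize and maximize $H(t,\cdot)$, respectively. The set $G-G$ is convex and contains $0$. Hence, for $0\le\epsilon\le1$, the solution of
$$
\dot y=f(t,y,u^*)+\epsilon\nu\big(f(t,y,u^-)-f(t,y,u^+)\big),\qquad y(t_{\rm s})=y_{\rm s},
$$
lies in $\mathcal S_\nu$. At $\epsilon=0$ its cost is $J^*$, and the derivative of the cost with respect to $\epsilon$ is the negative of the integral in (13). ∎

*Remark 2.* The effect disappears if the control is held constant on sufficiently long blocks of steps, as is common in shooting methods. Let the blocks end at grid points $s_j$ and have lengths between $C_1h$ and $\hat h$. If $C_1$ is large enough, (9) gives $\hat w_j:=W^h(s_j)-W^h(s_{j-1})\ge0$. By (8), (9) and the Lipschitz continuity of $f$,
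$$
y^h(s_j)=y_{\rm s}+\sum_{i\le j}\hat w_i\,f(s_i,y^h(s_i),u_i)+\mathcal O(\hat h).
$$
The proof of Theorem 1 then applies to the grid $(s_j)$ with $\nu=0$, and gives an error $\mathcal O(\hat h)$ for every stable family.

## 4 Monotonicity of the weak adjoint

By (12), a stable family with nondecreasing $W^h$ approximates every problem satisfying (A) to first order. We now examine which orders and stepsizes ensure this.

### 4.1 Variable order up to three

For $r,\kappa\ge0$ let
$$
q(r)=\frac{r^2}{1+2r},\qquad p(r)=\frac{2r}{1+2r},\qquad\mu(r)=1-\frac{p(r)}2,
$$
and define an affine map of the plane by
$$
F_{r,\kappa}(x,z)=\big(1+q(r)x-p(r)z',\ z'\big),\qquad z'=\kappa\,\big(\mu(r)x+z\big). \tag{14}
$$
For $R\in[1.448,1.449]$, write $q_R,p_R,\mu_R$ for the values at $r=R$, and put
$$
\kappa_R=\frac{R^3(1+R)(1+2R)}{1+3R+4R^2+3R^3},\qquad F_2=F_{R,0},\qquad F_3=F_{R,\kappa_R}.
$$
Starting from the fixed point of $F_2$, define
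$$
Q_0=\Big(\frac1{1-q_R},\,0\Big),\qquad Q_j=(\bar x_j,\bar z_j)=F_3^{\,j}(Q_0)\quad(0\le j\le4),\qquad\Psi(R)=1+q_R\bar x_4 .
$$
The rational function $\Psi$ has the values $\Psi(1.448)=0.00063\ldots$ and $\Psi(1.449)=-0.00737\ldots$. We define $R_*$ as its largest zero in $[1.448,1.449]$. Then $\Psi<0$ on $(R_*,1.449]$.

**Theorem 3.**

(a) *If all $k_n\le2$, then $w_n\ge h_n/2$ on every grid.*

(b) *If all $k_n\le3$ and all $r_n\le R_*$, then $W^h$ is nondecreasing.*

(c) *For every $R>R_*$ there is a stable sequence of schemes with $h\to0$ and $\liminf W^h_-(t_{\rm f})>0$. It has $k_n\in\{2,3\}$ and $1/R\le r_n\le R$ for $n\ge2$, and $h/\min_nh_n$ is bounded.*

*In cases (a) and (b), $|J^h-J^*|+\operatorname{dist}(\mathcal S^h,\mathcal S_0)=\mathcal O(h)$ for every problem satisfying (A). In case (c), the statements of Theorem 2(a)–(c) fail.*

The proof rests on two lemmas. The first writes the adjoint scheme of the clock as an iteration of the maps (14). For a step of order three with $r=r_n$ and $s=r_{n-1}$, put
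$$
\gamma=\frac{s(1+r)}{1+s+rs},\qquad\kappa_n=\frac{\gamma r^2}{1+\gamma p(r)/2}=q(r)\,\frac{\gamma(1+2r)^2}{1+(2+\gamma)r}. \tag{15}
$$
For $r=s=R$ this equals $\kappa_R$.

**Lemma 4.** *Let all $k_n\le3$. Define $(x_N,z_N)=(1,0)$ and $(x_{n-1},z_{n-1})=F_{r,\kappa}(x_n,z_n)$ for $n=N,\dots,2$, where $(r,\kappa)$ equals $(0,0)$, $(r_n,0)$ or $(r_n,\kappa_n)$ for $k_n=1$, $2$ or $3$, respectively. Then $z_1=0$, $w_1=h_1x_1$, and*
$$
w_n=\frac{h_n}{\alpha_0^{(n)}}\Big(x_n+\frac{z_n}{\mu(r_n)}\Big),\qquad n\ge2. \tag{16}
$$

*Proof.* We have $z_1=0$ because $k_2\le2$. For a scalar sequence $y$, let $X_n=y_n-y_{n-1}$, $Y_1=0$, and $Y_n=X_n+h_n^2\,y[t_n,t_{n-1},t_{n-2}]$ for $n\ge2$. With $q,p,\mu$ evaluated at $r=r_n$, the definition of $Y_n$ is equivalent to
$$
X_n=qX_{n-1}+\mu Y_n. \tag{17}
$$
By (2), $h_nD_ny$ equals $X_n$ for order one, $Y_n$ for order two, and
$$
Y_n+\gamma\big[(Y_n-X_n)-r^2(Y_{n-1}-X_{n-1})\big]
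$$
for order three. Inserting (17) shows that, for orders two and three, $D_ny=0$ is equivalent to
$$
Y_n=\kappa\,(Y_{n-1}-pX_{n-1}). \tag{18}
$$

We claim that $y_N-y_{n-1}=x_nX_n+z_nY_n$ whenever $D_jy=0$ for all $j>n$. This is clear for $n=N$. Assume it for some $n\ge2$, and let $D_ny=0$ as well. If $k_n\ge2$, then (17) and (18) give
$$
y_N-y_{n-2}=(1+qx_n)X_{n-1}+(\mu x_n+z_n)Y_n=x_{n-1}X_{n-1}+z_{n-1}Y_{n-1}.
$$
If $k_n=1$, then $X_n=0$. Also $z_n=0$, because $n=N$ or $k_{n+1}\le2$. Hence $y_N-y_{n-2}=X_{n-1}$, in agreement with $F_{0,0}\equiv(1,0)$. This proves the claim.

Finally take $y_0=0$ and $D_jy=\delta_{jn}$. Then $y_j=0$ for $j<n$ and $X_n=h_n/\alpha_0^{(n)}$. For $n\ge2$, (17) gives $Y_n=X_n/\mu(r_n)$. By (4), $w_n=y_N$, and the assertion follows. ∎

The second lemma provides an invariant polygon for these maps. It is an affine counterpart of the polytope norms used for zero-stability in [7].

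**Lemma 5.** *Let $R=R_*$. There is a set $\mathcal K\subset\{z\ge0,\ x+z\ge0\}$ that contains $(1,0)$ and is mapped into itself by every $F_{r,\kappa}$ with*
$$
0\le r\le R,\qquad0\le\frac\kappa{\kappa_R}\le\frac{q(r)}{q_R}. \tag{19}
$$

*Proof.* *Construction.* The quantities $q_R,p_R,\mu_R,\kappa_R$ are monotone in $R$. For $R\in[1.448,1.449]$ they satisfy
$$
q_R\in[0.5381,0.5387],\quad p_R\in[0.7433,0.7435],\quad\mu_R\in[0.6282,0.6284],\quad\kappa_R\in[1.2678,1.2698].
$$
Inserting these intervals into (14) row by row, and rounding outward, gives the following enclosures.

| $j$ | $\bar x_j$ | $\bar z_j$ | slope of $Q_{j-1}Q_j$ |
|---|---|---|---|
| 0 | $[2.164,\ 2.168]$ | $0$ | |
| 1 | $[0.878,\ 0.888]$ | $[1.723,\ 1.730]$ | $[-1.36,\ -1.33]$ |
| 2 | $[-0.689,\ -0.664]$ | $[2.883,\ 2.906]$ | $[-0.77,\ -0.73]$ |
| 3 | $[-1.722,\ -1.665]$ | $[3.106,\ 3.161]$ | $[-0.29,\ -0.18]$ |
| 4 | $[-1.925,\ -1.802]$ | $[2.565,\ 2.686]$ | positive |

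For $R=R_*$ we have exactly $\bar x_4=-1/q_R\in[-1.859,-1.856]$. The piecewise linear function $\varphi$ on $[\bar x_4,\bar x_0]$ through $Q_4,\dots,Q_0$ is concave by the last column. The table also gives
$$
\varphi>2\ \text{ on }[\bar x_4,0],\qquad\varphi>0.48\ \text{ on }[1,1.8]. \tag{20}
$$
Define the convex sets
$$
\Pi=\{\bar x_4\le x\le\bar x_0,\ z\le\varphi(x)\},\qquad\mathcal K=\Pi\cap\{z\ge0,\ x+z\ge0\}.
$$
The polygon $\mathcal K$ contains $(1,0)$. Its vertices are $(0,0)$, $Q_0,\dots,Q_4$ and $Q'=(-1/q_R,1/q_R)$.

*The two lower constraints.* Let $(x,z)\in\mathcal K$ and $(x',z')=F_{r,\kappa}(x,z)$, and write $q,p,\mu$ for the values at $r$. Since $p,\mu\in[0,1]$, $q\le q_R$ and $x\ge-1/q_R$,
$$
z'=\kappa\big(\mu(x+z)+(1-\mu)z\big)\ge0,\qquad x'+z'=1+qx+(1-p)z'\ge0 .
$$
It remains to show that $(x',z')\in\Pi$.

*The maps $F_2$ and $F_3$.* The image $F_2(\mathcal K)$ is the segment from $(0,0)$ to $Q_0$, which lies in $\Pi$. The map $F_3$ sends $(0,0)$ to $(1,0)$, and $Q_j$ to $Q_{j+1}$ for $j\le3$. It sends $Q_4$ and $Q'$ to points $(-p_Rz',z')$ with
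$$
0\le z'\le1.2698\,(2.686-0.6282\cdot1.856)<2 .
$$
These lie in $\Pi$ by (20). By convexity, $F_3(\mathcal K)\subset\Pi$.

*The general map.* By (19), the numbers
$$
\beta_3=\frac\kappa{\kappa_R},\qquad\beta_2=\frac q{q_R}-\frac\kappa{\kappa_R},\qquad\beta_0=1-\frac q{q_R}
$$
are nonnegative with sum one. Let $\delta=p_R-p\ge0$, so that $\mu=\mu_R+\delta/2$, and let $c=\mu-p_R/2\in(0,1)$. Substitution in (14) gives
$$
F_{r,\kappa}(x,z)=\beta_3F_3(x,z)+\beta_2F_2(x,z)+\beta_0\,(1,0)+\kappa\delta\,\big(cx+z,\ x/2\big). \tag{21}
$$
If $r=R$ or $r=0$, the last term vanishes and we are done. Otherwise put $\chi=\kappa\delta/\beta_0$. From
$$
\delta=\frac{2(R-r)}{(1+2r)(1+2R)},\qquad q_R-q=\frac{(R-r)(R+r+2rR)}{(1+2r)(1+2R)}
$$
and (19), we obtain
$$
0\le\chi=\frac{2\kappa q_R}{R+r+2rR}\le\frac{\kappa_R\,q}{r(1+r)}=\frac{\kappa_R\,r}{(1+r)(1+2r)}\le\frac{\kappa_R}{3+2\sqrt2}<\frac14 .
$$
On $\mathcal K$ both $z$ and $x+z$ lie in $[0,3.2]$, and hence so does $cx+z$. The point $Z=(1,0)+\chi\,(cx+z,\ x/2)$ therefore has first coordinate in $[1,1.8]$ and second coordinate at most $2.168/8<0.48$. By (20), $Z\in\Pi$. Now (21) equals $\beta_3F_3(x,z)+\beta_2F_2(x,z)+\beta_0Z$, a convex combination of points of $\Pi$. ∎

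*Proof of Theorem 3.* (a) In Lemma 4 we have $z_n=0$ and $x_n\ge1$ for all $n$. Moreover $\alpha_0^{(n)}\le2$.

(b) In (15), $\gamma\in(0,1)$ increases with $r$ and $s$. The factor $\gamma(1+2r)^2/(1+(2+\gamma)r)$ increases with $\gamma$ and $r$. Hence every step satisfies (19) with $R=R_*$, and Lemma 5 shows that all $(x_n,z_n)$ lie in $\mathcal K$. Since $\mu\le1$, we get $x_n+z_n/\mu(r_n)\ge x_n+z_n\ge0$ for $n\ge2$, and $x_1=x_1+z_1\ge0$. Lemma 4 gives $w_n\ge0$.

(c) We may assume $R\le1.449$. Then $\Psi(R)<0$, and the table gives $\Psi(R)>-0.04$. After the initial Euler step we repeat the following period:

1. five steps with ratio $R$ and orders $2,3,3,3,3$;
2. $\ell$ steps of order two with ratio $R$;
3. $\ell+5$ steps of order two with ratio $1/R$.

The stepsize returns to $h_1$ after each period. We let the number of periods tend to infinity and scale the grid to $[t_{\rm s},t_{\rm f}]$. The resulting sequence is stable by Lemma 1, and $h/\min_nh_n=R^{\ell+5}$.

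At the ends of the periods, $z_n=0$. Follow the recursion of Lemma 4 backward through one period, starting from $(x,0)$ with $|x|\le1$. Since $q(1/R)<1$, the third group of steps produces a value that is bounded independently of $\ell$. The second group leads to $Q_0+\mathcal O(q_R^\ell)$. The first group applies $F_2F_3^4$ and gives $(\Psi(R)+\mathcal O(q_R^\ell),\,0)$.

Fix $\ell$ so large that the resulting first coordinate always lies in $[-1,\Psi(R)/2]$. By induction from $x_N=1$, Lemma 4 gives $w_n\le h_1\Psi(R)/4$ at the initial point of every period. The length of a period is a fixed multiple of $h_1$, so $\liminf W_-^h(t_{\rm f})>0$.

The final assertions follow from Lemma 1 and Theorem 2. ∎

### 4.2 Constant order

The schemes in Theorem 3(c) change their order. We show next that changes of the stepsize alone can also produce a wrong limit, for every order from three to six.

On an equidistant grid with constant order $k\le6$ we have $\theta_{nm}=\theta_{n-m}$, where
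$$
\theta(\zeta)=\sum_{j\ge0}\theta_j\zeta^j=\Big(\sum_{j=1}^k\frac{(1-\zeta)^{j-1}}j\Big)^{-1}.
$$
These methods are strongly stable [9, Ch. III]. Hence the $\theta_j$ decay exponentially. Moreover $\theta_0>0$ and $\theta(1)=1$.

**Theorem 4.** *Let $k\in\{3,4,5,6\}$. There are $r>1$ and $\ell\in\mathbb N$ with the following property. Consider the schemes with $k_n=\min\{n,k\}$ whose stepsizes equal $\eta$, except that every $\ell$-th stepsize equals $r\eta$. They form a stable family, and $\liminf_{h\to0}W^h_-(t_{\rm f})>0$.*

*Proof.* *A single long step.* Since $k\ge3$, the coefficients of $(1-\zeta)^{k-2}\theta(\zeta)$ sum to zero. The first one is positive, so the coefficient of some power $\zeta^{j_0}$ is negative.

Consider order $k$ on the grid $t_n=n$ for $n\le0$ and $t_n=r+n-1$ for $n\ge1$. Let $y_n=0$ for $n<-j_0$, let $D_{-j_0}y=1$, and let $D_ny=0$ for $n>-j_0$. The values $y_n$ with $n\le0$ do not depend on $r$. The backward difference $\nabla^{k-1}y_0$ is the negative coefficient just chosen. Hence the polynomial $\pi$ of degree $k-1$ that interpolates $y_{1-k},\dots,y_0$ has a leading coefficient $c<0$.

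With $\omega(t)=t(t+1)\cdots(t+k-1)$, the equation $D_1y=0$ gives
$$
y_1=\pi(r)-\pi'(r)\frac{\omega(r)}{\omega'(r)},\qquad\text{so that}\qquad r^{1-k}y_1\to\frac ck\quad(r\to\infty).
$$
Let $2\le n\le k$. By the product formula for Lagrange polynomials, the coefficients of $y_1,\dots,y_n$ in $D_ny$ converge to those of the equidistant BDF formula of order $n-1$. The remaining coefficients are $\mathcal O(r^{k-2n})$. By induction, $r^{1-k}y_n\to c/k$ for $1\le n\le k$.

For $n>k$ the recursion is the equidistant one, and its zero-stability gives $\sup_{n\ge1}|y_n-y_1|=o(r^{k-1})$. We fix $r$ so large that
$$
y_n\le-1\qquad\text{for all }n\ge1. \tag{22}
$$

*Stability.* Consider now the periodic schemes with $\ell\ge2k$. The equation $D_ny=0$ advances the vector of the last $k-1$ difference quotients by a matrix from a finite set that does not depend on $\ell$ or $\eta$. Apart from the start and at most $k$ steps per period, this is the matrix of the equidistant method.

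Choose a norm in which that matrix has norm $\vartheta_0<1$, and let $C_1\ge1$ bound the norms of the others. A product of $j$ consecutive matrices has norm at most $\vartheta_0^{\,j}(C_1/\vartheta_0)^{k(j/\ell+3)}$. Thus (7) holds for all large $\ell$, with constants independent of $\ell$.

*Negative weights.* Let $\ell>j_0+k$ and $m=i\ell-1-j_0$, where $i\ge1$ and $(i+1)\ell\le N$. In the sum $w_m=\sum_{n\ge m}h_n\theta_{nm}$, the terms with $n<(i+1)\ell$ are those of the single long step, scaled by $\eta$. By (22) they contribute at most $-\eta$. The other terms contribute at most $r\eta\,C_0\vartheta^\ell/(1-\vartheta)$. For large fixed $\ell$ we obtain $w_m\le-\eta/2$. Consequently
$$
\liminf_{h\to0}W^h_-(t_{\rm f})\ge\frac T{2(\ell-1+r)}>0.\qquad∎
$$

*Remark 3.* A wrong limit requires frequent changes. In a stable family, let $n_c$ be the number of indices $n\ge2$ with $(h_n,k_n)\ne(h_{n-1},k_{n-1})$. Then
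$$
W^h_-(t_{\rm f})\le Ch\,(1+n_c).
$$
To see this, let $j$ be the distance from $m$ to the set consisting of these indices, $1$ and $N+1$. If $j\ge6$, then $\theta_{nm}=\theta_{n-m}$ for $m\le n<m+j$. From $\theta(1)=1$ and (7) we get $w_m\ge h_m-Ch\vartheta_1^{\,j}$ with some $\vartheta_1<1$. If $j<6$, then $|w_m|\le Ch$ by (9). Summing over $m$ proves the bound. In particular, stable schemes with a bounded number of changes have the correct limit.

## 5 An example with explicit solution

We illustrate the results with a scheme whose weights can be computed by hand. Divide $[0,1]$ into equal blocks of three steps, with stepsizes $\eta,\eta,r\eta$ and orders $1,2,3$. For fixed $r$ this family is stable, since $\theta_{nm}=0$ unless $n$ and $m$ belong to the same block.

By Lemma 4, the second and third weights of each block are positive, and the first equals
$$
\eta\,\Big(\frac43-\frac{r^2(r^2-2)}{3\,(3r^2+6r+2)}\Big).
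$$
The limit density $\nu$ is the negative part of this number divided by $(2+r)\eta$. It is continuous in $r$, vanishes at $r=1$, and tends to infinity with $r$. Thus every constant $\nu\ge0$ occurs in (10).

For $r=5$, the three weights and the density are
$$
-\frac{49}{107}\,\eta,\qquad\frac{588}{107}\,\eta,\qquad\frac{210}{107}\,\eta,\qquad\nu=\frac7{107}.
$$
For $\dot y=u$, $|u|\le1$, $y(0)=0$, the exact reachable set at time $1$ is $[-1,1]$. The discrete reachable set is $[-\frac{121}{107},\frac{121}{107}]$ on every one of these grids.

For the problem in Theorem 2(b), the exact optimal control $u\equiv0$ satisfies the discrete first-order optimality conditions and has the exact cost $0$. However, it is a saddle point of $y_N=\sum_n w_nu_n^2$, whose Hessian has $N/3$ negative eigenvalues. The discrete minimum is $-7/107$ for every $N$. Here the first-order conditions agree, the discrete weak adjoint converges uniformly, and the minima still have the wrong limit.

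## 6 Summary and outlook

For stable BDF schemes with one control value per step, and for problems satisfying (A), the weak adjoint of the clock determines the limit of the discretized problems. Its negative variation enlarges the velocity set from $G$ to $(1+\nu)G-\nu G$. The optimal values converge correctly for all such problems exactly when its total variation converges to that of the exact weak adjoint.

This holds on all grids for orders up to two. For variable order up to three, raised by at most one per step, a ratio bound guarantees it exactly up to $R_*=1.448\ldots$. For each constant order from three to six it fails on suitable stable grids. The weights $w_n$ are obtained from one scalar adjoint sweep, so the quantity $\|W^h\|_{\rm NBV}-T$ in (12) can be evaluated before the optimization starts.

We have not determined the sharp ratio bounds for maximal orders four to six, which cannot exceed $R_*$, or for constant order three, which is at least $R_*$. State constraints and estimates that are uniform in the stiffness also remain open.

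## References

1. Albi, G., Herty, M., Pareschi, L.: Linear multistep methods for optimal control problems and applications to hyperbolic relaxation systems. arXiv:1807.08547
2. Aubin, J.-P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)
3. Baier, R., Lempio, F.: Computing Aumann's integral. In: Modeling Techniques for Uncertain Systems. Birkhäuser, Boston (1994)
4. Bárány, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. 41, 1–9 (1981)
5. Beigel, D., Mommer, M.S., Wirsching, L., Bock, H.G.: Approximation of weak adjoints by reverse automatic differentiation of BDF methods. arXiv:1109.3061
6. Dontchev, A.L., Farkhi, E.M.: Error estimates for discretized differential inclusions. Computing 41, 349–358 (1989)
7. Guglielmi, N., Zennaro, M.: On the zero-stability of variable stepsize multistep methods: the spectral radius approach. Numer. Math. 88, 445–458 (2001)
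8. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. 87, 247–282 (2000)
9. Hairer, E., Nørsett, S.P., Wanner, G.: Solving Ordinary Differential Equations I, 2nd edn. Springer, Berlin (1993)
10. Lang, J., Schmitt, B.A.: Variable-stepsize implicit Peer triplets in ODE constrained optimal control. arXiv:2404.13716
11. Lang, J., Schmitt, B.A.: Implicit Peer triplets in gradient-based solution algorithms for ODE constrained optimal control. J. Optim. Theory Appl. (2024)
12. Li, Z., Liao, H.-L.: Stability of variable-step BDF2 and BDF3 methods. SIAM J. Numer. Anal. 60, 2253–2272 (2022)
13. Liao, H.-L., Zhang, Z.: Analysis of adaptive BDF2 scheme for diffusion equations. Math. Comp. 90, 1207–1226 (2021)
14. Lóczi, L.: Exact optimal values of step-size coefficients for boundedness of linear multistep methods. arXiv:1609.07858
15. Sandberg, M.: The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one. arXiv:0901.4811
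16. Sandu, A.: Reverse automatic differentiation of linear multistep methods. In: Advances in Automatic Differentiation. Springer, Berlin (2008)
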